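# Ferromagnetic Restricted Boltzmann Machines Are Compressible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a ferromagnetic restricted Boltzmann machine on $n$ visible units is close in total variation to a model with about $n^2$ parameters, however many hidden units it has and however large its weights are. It follows that $\tilde O(n^2/\epsilon^{8/3})$ samples suffice to learn this class, even agnostically. We show that this is optimal up to logarithmic factors for $\epsilon\ge n^{-3}$. If the fields may have either sign, the sample complexity is still polynomial, but the optimal exponent of $1/\epsilon$ becomes $4$. Earlier guarantees needed a bound on the number of hidden units, the degrees or the weights.

## 1 Introduction

A *restricted Boltzmann machine* (RBM) with $n$ visible and $m$ hidden units is the distribution on $\{-1,1\}^n$ given by
$$p(x)\;\propto\sum_{y\in\{-1,1\}^m}\exp\Big(b\cdot x+\sum_{a}y_a(w_a\cdot x+c_a)\Big)\;\propto\;\exp\Big(b\cdot x+\sum_{a=1}^m\log\cosh(w_a\cdot x+c_a)\Big).$$
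The vectors $w_a$ are its *weights*, and $b,c$ are its *fields*. With enough hidden units an RBM approximates any distribution [LB08], so learning one takes $\Omega(2^n)$ samples unless something more is assumed.

A well-studied assumption concerns signs. We call an RBM *attractive* if its weights are non-negative, and *ferromagnetic* if its fields are non-negative too. Both classes can be learned efficiently when the degrees and weights are bounded [BKMM18, Goe20]. This leaves open whether the signs alone make learning possible. Without further assumptions, we know of no published bound better than the trivial $O(2^n/\epsilon^2)$.

We show that the signs alone suffice, and we determine the sample complexity of the ferromagnetic class. The reason is that such machines have short descriptions of the following form.

**Definition 1 (Short energies).** For $\phi:\mathbb R\to\mathbb R$, let $\mathcal E_\phi(K,s,d)$ be the set of functions
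$$F(x)=P(x)+\sum_{a=1}^K\phi(w_a\cdot x+c_a),$$
where $P$ is a multilinear polynomial with at most $s$ monomials, each of degree at most $d$. We write $p_F$ for the distribution proportional to $e^F$.

Our structural result is the following (notation is collected in Section 2).

**Theorem 2.** *Let $L=\log(n/\epsilon)$.*

*(a) Every ferromagnetic RBM is within total variation distance $\epsilon$ of $p_F$ for some $F\in\mathcal E_{\log\cosh}(K,s,d)$, where $K=O(nL\epsilon^{-2/3})$, $s=O(n^2L^2\epsilon^{-2/3})$ and $d=O(L)$.*

*(b) Every attractive RBM is within distance $\epsilon$ of $p_F$ for some $F\in\mathcal E_{|\cdot|}(K,n+1,1)$, where $K=\tilde O(n^4/\epsilon^2)$.*

N.B.: The same proof shows that every ferromagnetic RBM is $\epsilon$-close to a ferromagnetic RBM with $O(n^2L^2/\epsilon)$ hidden units.

Standard tools from density estimation turn Theorem 2 into a learning guarantee.

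**Corollary 3.** *Let $\mathcal C$ be the class of ferromagnetic RBMs with $n$ visible units and any number of hidden units. Given*
$$\tilde O\big(n^2/\epsilon^{8/3}\big)+O\big(\log(1/\delta)/\epsilon^2\big)$$
*samples from an arbitrary distribution $p$, one can output $\hat p$ such that, with probability $1-\delta$,*
$$d_{TV}(\hat p,p)\le 3\inf_{q\in\mathcal C}d_{TV}(q,p)+\epsilon .$$
*For attractive RBMs the same holds with $\tilde O(n^5/\epsilon^4)$ as the first term.*

Neither exponent of $1/\epsilon$ can be improved.

**Theorem 4.** *Consider learning to total variation error $\epsilon$ with success probability $2/3$.*

*(a) There is an $\epsilon_0>0$ such that for $n^{-3}\le\epsilon\le\epsilon_0$, ferromagnetic RBMs require $\Omega(n^2/\epsilon^{8/3})$ samples.*

*(b) For every $C>0$ there is an $\epsilon_0>0$ such that for $n^{-C}\le\epsilon\le\epsilon_0$, attractive RBMs require $\Omega_C(n^2/\epsilon^4)$ samples.*

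These results are about samples, and we do not claim that our estimators are computationally efficient. For attractive RBMs we leave the exponent of $n$ between $2$ and $5$, although Proposition 15 shows that it is $2$ under a mild condition.

### 1.1 Related Work

Bresler, Koehler, Moitra and Mossel [BKMM18] gave an efficient algorithm for ferromagnetic RBMs with bounded degrees and weights. Goel [Goe20] extended it to arbitrary fields. Later algorithms dropped the sign condition in exchange for bounds on the $\ell_1$-norms of the weights [GKK20] or on latent sparsity [BB20]. Those algorithms also recover graph structure, which cannot be done without non-degeneracy assumptions.

Two kinds of purely statistical bounds apply to dense machines. Counting parameters gives $\tilde O(nm/\epsilon^2)$ samples. Rademacher bounds for shallow energy-based models [DBVB21] avoid $m$ but grow with the norm of the weights. Corollary 3 depends on neither quantity. For comparison, fully observed Ising models need $\Theta(n^2/\epsilon^2)$ samples [DMR20]. So an unlimited ferromagnetic hidden layer costs a factor of $\epsilon^{-2/3}$, up to logarithms.

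Our proofs borrow from sparsification. Part (a) of Theorem 2 uses the strong components of Benczúr and Karger [BK96] and Maurey's sampling argument [Pis81]. The new steps are to show that the hidden units share a budget of $\tilde O(n)$, and that the effect of a unit beyond pairwise interactions is quadratic in its share. Part (b) adapts the sampling scheme of Kenneth and Krauthgamer [KK24] for sums of submodular functions. At zero temperature, removing hidden units amounts to vertex sparsification of quasi-bipartite graphs, which is studied in [AGK14].

### 1.2 Applications to Maximum Likelihood

Positivity constraints are known to act as implicit regularizers in fully observed models [LUZ21]. In Section 5 we show that they also do so for RBMs: maximum likelihood over attractive machines of unlimited size, with no penalty, generalizes from polynomially many samples.

## 2 Preliminaries

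We assume $n\ge2$ and $0<\epsilon\le1/2$. Logarithms are natural, and $\tilde O$ hides powers of $\log(n/\epsilon)$. We prove upper bounds with error $O(\epsilon)$ and leave the rescaling of $\epsilon$ implicit.

For $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$, let $\|\hat f\|_1=\sum_S|\hat f(S)|$. This norm is submultiplicative and is at least $\|f\|_\infty$.

A function $g$ is *submodular* if $g(x\vee y)+g(x\wedge y)\le g(x)+g(y)$, and *supermodular* if $-g$ is submodular. If $\phi$ is convex and $w\ge0$, then $\phi(w\cdot x)$ is supermodular.

We use three elementary facts. First,
$$d_{TV}(p_F,p_{F+h})\le \mathbb E_{x\sim p_F}\big|e^{h(x)}-1\big|.\tag{1}$$
Second, a random variable $h$ with mean zero has $\mathbb Ee^h\ge1$, and so
$$\mathbb E(e^h-1)^2\le\mathbb Ee^{2h}-1.\tag{2}$$
Third, $\log\cosh(ux_i+ux_j)=\frac12(1+x_ix_j)\log\cosh 2u$. Hence any term $Jx_ix_j$ with $J\ge0$ can be produced by one ferromagnetic hidden unit.

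## 3 Ferromagnetic RBMs Are Compressible

We treat non-negative fields first, and arbitrary fields in Section 3.2.

### 3.1 Non-negative Fields

Until the end of this subsection all fields are zero, so that $p(x)\propto\prod_a\cosh(w_a\cdot x)$.

**Definition 5 (Mass).** The *mass* of a non-negative vector $w$ is
$$\psi(w)=\frac{\sum_{i<j}w_iw_j}{\max(1,\|w\|_1)}.$$

Given a partition of $[n]$ into blocks, let $\bar w$ be the vector of block sums of $w$. Conditioning $p$ on being constant on each block gives the RBM with one visible unit per block and weights $\bar w_a$.

**Lemma 6.** *Let $\lambda=2\log(2n^5/\epsilon)$. There is a partition of $[n]$ such that $X\sim p$ is constant on every block with probability at least $1-\epsilon$, and $\sum_a\psi(\bar w_a)\le\lambda n$.*

*Proof.* Form the graph on $[n]$ with edge weights
$$J_{ij}=\sum_a\frac{w_{ai}w_{aj}}{\max(1,\|w_a\|_1)}.$$
Start with a single block. While the subgraph induced on some block has a cut of weight less than $\lambda$, split the block along that cut. There are fewer than $n$ splits, so the total weight between blocks is at most $\lambda n$. This total is exactly $\sum_a\psi(\bar w_a)$.

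Fix a final block $B$ and $i,j\in B$. Let $p'$ be the RBM obtained by setting $w_{ak}=0$ for all $a$ and all $k\notin B$. Together with its hidden units, $p$ is a zero-field ferromagnetic Ising model. In such a model $\mathbb E[X_iX_j]$ is non-decreasing in every coupling, by the Griffiths–Kelly–Sherman inequality [KS68]. Therefore $\Pr_p[X_i\ne X_j]\le\Pr_{p'}[X_i\ne X_j]$.

For $0\le u\le v$ we have
$$\log\cosh(v+u)-\log\cosh(v-u)\ \ge\int_v^{v+u}\tanh t\,dt\ \ge\ u\tanh v\ \ge\ \frac{uv}{2\max(1,u+v)}.$$
Apply this with $u,v$ the total weights of $w_a$ on the two sides of a cut of $B$, so that $u+v\le\|w_a\|_1$. Summing over $a$ shows that under $p'$, an assignment to $B$ whose cut has weight $t$ is at most $e^{-t/2}$ times as likely as a constant assignment.

Every cut of $B$ has weight at least $\lambda$. For each integer $k\ge1$, a graph on at most $n$ vertices has at most $n^{2k}$ cuts of weight at most $k$ times the minimum [KS96]. Hence
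$$\Pr_{p'}[X_i\ne X_j]\le\sum_{k\ge2}n^{2k}e^{-(k-1)\lambda/2}\le2n^4e^{-\lambda/2}=\epsilon/n.$$
Compare each coordinate with a representative of its block, and take a union bound. ∎

The next lemma is the source of the exponent $8/3$.

**Lemma 7.** *If $\psi=\psi(w)\le1/8$, then*
$$\log\cosh(w\cdot x)=Q(x)+\sum_{k\ge3}P_k(x),$$
*where $Q$ is quadratic with non-negative coefficients, $\deg P_k\le k+1$, and $\|\hat P_k\|_1\le2^{6-k}\psi^2$. All monomials have even degree.*

*Proof.* Suppose that $w_1$ is the largest entry. Put $t=\|w\|_1$ and $r=t-w_1$. Since
$$\sum_{i<j}w_iw_j=\tfrac12\sum_iw_i(t-w_i)\ge \tfrac12tr,$$
we have $r\min(t,1)\le2\psi\le1/4$. As $r\le t$, it follows that $r\le1/2$ and $r^2\le2\psi$.

Let $z=x_1\sum_{i>1}w_ix_i$, so that $\|\hat z\|_1=r$. Because $\cosh$ is even,
$$\log\cosh(w\cdot x)=\log\cosh(w_1+z)=\sum_{k\ge0}\alpha_kz^k .$$
The coefficients $\alpha_0,\alpha_1,\alpha_2$ are non-negative, and $z$ and $z^2$ both have degree at most two. Let $Q$ be the sum of the first three terms, and let $P_k=\alpha_kz^k$.

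We have $|\alpha_3|=\frac13\tanh w_1\operatorname{sech}^2w_1\le\min(t,1)$. So $\|\hat P_3\|_1\le r^2\cdot r\min(t,1)\le4\psi^2$.

On the strip $|\operatorname{Im}\zeta|\le1$ we have $|\tanh\zeta|\le\tan1<2$, so Cauchy's estimate gives $k|\alpha_k|\le2$. Thus $\|\hat P_k\|_1\le r^k\le2^{4-k}\cdot4\psi^2$ for $k\ge4$. ∎

*Proof of Theorem 2(a).* Suppose first that the fields are zero. At a cost of $\epsilon$, condition on the event of Lemma 6 and keep one representative from each block. Let $\tau=\epsilon^{2/3}/8$. At most $K=\lambda n/\tau$ units have $\psi(\bar w_a)>\tau$, and we keep these unchanged.

Expand all other units by Lemma 7. Their squared masses sum to at most $\tau\lambda n$. We keep the sum of their quadratic parts, which has at most $n^2$ monomials. The terms with $k\ge d$ contribute at most $2^{7-d}\tau\lambda n$ at every point. This is at most $\epsilon$ for some $d=O(L)$, and we discard them. What remains is a polynomial $R$ of degree at most $d$ with $V:=\|\hat R\|_1\le16\tau\lambda n$.

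Draw $s=\lceil V^2/\epsilon^2\rceil$ sets $S$ independently with probabilities $|\hat R(S)|/V$. Let $\tilde R$ be the average of the functions $V\operatorname{sign}(\hat R(S))\chi_S$. For fixed $x$, the error $h(x)=\tilde R(x)-R(x)$ has mean zero, and Hoeffding's lemma gives $\mathbb Ee^{2h(x)}\le e^{2\epsilon^2}$. By (1) and (2), some outcome changes the distribution by only $O(\epsilon)$. Here $s=O(n^2L^2\epsilon^{-2/3})$.

To return to $\{-1,1\}^n$, add a term $Mx_ix_j$ for each coordinate $i$ and the representative $j$ of its block, with $M$ large. The resulting $F$ has the required form and satisfies $F(-x)=F(x)$.

If there are non-negative fields, introduce a visible unit $x_0$, and replace $c_a$ by $c_ax_0$ and $b_ix_i$ by $b_ix_0x_i$. This gives a zero-field RBM whose conditional law given $x_0=1$ is $p$. Approximate it as above and set $x_0=1$. Both distributions are invariant under negation, so the conditioning preserves their distance. ∎

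*Remark.* With $\tau=\epsilon/(16\lambda n)$, the terms with $k\ge3$ contribute at most $\epsilon$ and can all be discarded. Every remaining term is ferromagnetic, which proves the claim made after Theorem 2.

### 3.2 Arbitrary Fields

Now let $p$ be attractive. On the finitely many values taken by $w_a\cdot x+c_a$, the function $\log\cosh$ agrees with its piecewise linear interpolant. By convexity, the interpolant is an affine function plus a non-negative combination of functions $|t-\theta|$. So, with new parameters and a larger finite number of terms,
$$\log p(x)=\text{affine}(x)+\sum_a|w_a\cdot x+c_a|,\qquad w_a\ge0.\tag{3}$$
Let $g(x)=\log(\max_yp(y)/p(x))$. Then $g\ge0$ and $\sum_xe^{-g(x)}\ge1$.

**Lemma 8.** *We can write $g=\sum_ag_a$, where $g_a=\text{affine}-|w_a\cdot x+c_a|$ and $0\le g_a\le\sigma_ag$ pointwise, for numbers $\sigma_a\ge0$ with $\Sigma:=\sum_a\sigma_a\le(n+1)^2$.*

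*Proof.* By (3), $g$ is a non-negative sum $F_1+F_2+\cdots$ of submodular functions of the stated form. Frank's separation theorem [Fra82] says that if a supermodular function lies below a submodular one, then some affine function lies between them. So there is an affine $\ell$ with $-\sum_{a>1}F_a\le\ell\le F_1$. Put $g_1=F_1-\ell$, add $\ell$ to $F_2$, and repeat. This makes every $g_a$ non-negative.

The rest follows [KK24]. Adjoin constant coordinates $x_0=1$ and $x_{n+1}=-1$. For distinct $i\in\{0,\dots,n\}$ and $j\in\{1,\dots,n+1\}$, let $g_a^{ij}$ be the minimum of $g_a$ subject to $x_i=1$ and $x_j=-1$, attained at $z_a^{ij}$. Reading $0/0$ as $0$, set
$$\sigma_a=\sum_{i,j}\frac{g_a^{ij}}{\sum_{a'}g_{a'}^{ij}}.$$
Then $\Sigma\le(n+1)^2$.

Every $x$ can be written as $\bigvee_{i:x_i=1}\bigwedge_{j:x_j=-1}z_a^{ij}$. A non-negative submodular function is subadditive under both $\vee$ and $\wedge$, so $g_a(x)$ is at most the sum of $g_a^{ij}$ over these pairs. For each such pair, $\sum_{a'}g_{a'}^{ij}\le g(x)$. Hence $g_a(x)\le\sigma_ag(x)$. ∎

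*Proof of Theorem 2(b).* If $\Sigma=0$ then $p$ is uniform, so assume $\Sigma>0$. Draw $K$ indices independently with probabilities $\sigma_a/\Sigma$, and let $\tilde g$ be the average of the functions $(\Sigma/\sigma_a)g_a$. Then $-\tilde g\in\mathcal E_{|\cdot|}(K,n+1,1)$.

At a fixed $x$, each sampled function lies in $[0,\Sigma g(x)]$ and has mean $g(x)$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$\mathbb Ee^{-t\tilde g(x)}\le\exp\Big(-tg(x)+\frac{t^2\Sigma g(x)^2}{2K}\Big)\qquad(t\ge0).$$
Take $G=\log(2^n/\epsilon)$ and $K=\lceil (n+1)^2G^2/\epsilon^2\rceil$.

If $g(x)\le G$, then $t=2$ and (2) give $\mathbb E|e^{-\tilde g(x)}-e^{-g(x)}|=O(\epsilon)e^{-g(x)}$. If $g(x)>G$, then $t=G/g(x)$ gives $\mathbb Ee^{-\tilde g(x)}\le\mathbb Ee^{-t\tilde g(x)}\le2\epsilon2^{-n}$, and also $e^{-g(x)}\le\epsilon2^{-n}$. Sum over $x$ and apply (1). ∎

## 4 Learning

### 4.1 Upper Bounds

We use the minimum distance estimate of Yatracos.

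**Theorem 9 ([Yat85, DL01]).** *Let $\mathcal Q$ be a class of distributions such that the sets $\{x:q(x)>q'(x)\}$, for $q,q'\in\mathcal Q$, have VC dimension $V$. From $O((V+\log(1/\delta))/\epsilon^2)$ samples of any $p$, one can find $\hat p\in\mathcal Q$ such that $d_{TV}(\hat p,p)\le3\inf_{q\in\mathcal Q}d_{TV}(q,p)+\epsilon$ with probability $1-\delta$.*

The following standard count needs no bound on the weights.

**Lemma 10.** *Let $\phi$ be piecewise linear with $r\ge1$ breakpoints. Fix points $x^1,\dots,x^M$ and reals $\theta_1,\dots,\theta_M$. As $F,F'$ range over $\mathcal E_\phi(K,s,d)$, the numbers $F(x^j)-F'(x^j)-\theta_j$ take at most $(2nrM)^{O(ds+Kn)}$ sign patterns.*

*Proof.* There are at most $(n+1)^{2ds}$ choices of monomials. Recall that $H$ affine functions on $\mathbb R^k$ take at most $(2H+1)^k$ sign patterns. So each unit has at most $(2rM+1)^{n+1}$ ways to place its $M$ inputs relative to the breakpoints. Once these choices are fixed, the $M$ numbers are affine in the $2s+2K(n+1)$ parameters, and we apply the same bound again. ∎

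*Proof of Corollary 3.* In Theorem 2(a), replace $\log\cosh$ by a piecewise linear function that is within $\epsilon/K$ of it on all of $\mathbb R$. Since $\log\cosh$ is $1$-Lipschitz and within $e^{-2|t|}$ of $|t|-\log2$, this takes $\operatorname{poly}(K/\epsilon)$ breakpoints. By (1), it changes $p_F$ by $O(\epsilon)$.

Treat normalizing constants as one more monomial. By Lemma 10, the VC dimension in Theorem 9 is $\tilde O(ds+Kn)$. This is $\tilde O(n^2\epsilon^{-2/3})$ in case (a) and $\tilde O(n^5/\epsilon^2)$ in case (b). ∎

### 4.2 Lower Bounds

Our hard instances are not close to the uniform distribution, so we first need an anticoncentration bound that holds for them. Define the *width* of $f$ to be $\max_i\sum_{S\ni i}|\hat f(S)|$.

**Lemma 11.** *Let $f$ have width at most $1/(8k)$. Let $\Delta$ have degree at most $k$, and let $W=\sum_{|S|=k}\hat\Delta(S)^2$. Then*
$$\Pr_{X\sim p_f}\big[|\Delta(X)|\ge\sqrt W/3\big]\ge9^{-k}/4.$$

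*Proof.* We use a coupling of Edwards–Sokal type [ES88]. For $S\neq\emptyset$, let $\theta_S(x)=|\hat f(S)|+\hat f(S)\chi_S(x)$. Given $X$, mark each $S$ independently with probability $1-e^{-\theta_S(X)}\le2|\hat f(S)|$.

The joint probability of $x$ and a family $\mathcal M$ of marked sets is proportional to $\prod_{S\in\mathcal M}(e^{\theta_S(x)}-1)$. Call a coordinate *free* if it lies in no marked set. Given $\mathcal M$ and the other coordinates, the free coordinates are uniform.

A fixed $k$-set is entirely free with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ the free $k$-sets carry at least half of $W$. Fixing the other coordinates does not change their coefficients, since $\deg\Delta\le k$. In that case the conditional second moment of $\Delta$ is at least $W/2$.

Under the uniform distribution, Bonami's inequality gives $\mathbb E\Delta^4\le9^k(\mathbb E\Delta^2)^2$ [OD14]. By Paley–Zygmund, $\Delta^2\ge W/8$ with conditional probability at least $\frac9{16}9^{-k}$. ∎

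**Lemma 12.** *For all $k,A\ge1$ there is a $\kappa\in(0,1)$ with the following property. Let $f_\xi=P_\xi+R_\xi$ be functions indexed by $\xi\in\{0,1\}^D$, with $\deg P_\xi\le k$. Suppose that $D\ge1/\kappa$, that $0<\sigma:=\eta\sqrt D\le\kappa$, and that:*

1. *every $f_\xi$ has width at most $1/(8k)$;*
2. *changing one bit of $\xi$ changes $P_\xi$ by at most $A\eta$ and $R_\xi$ by at most $\kappa\eta$, at every point;*
3. *there are distinct $k$-sets $S_1,\dots,S_D$ with $|\hat P_\xi(S_j)-\hat P_{\xi'}(S_j)|\ge\eta$ whenever $\xi_j\ne\xi'_j$.*

*Then learning the distributions $p_{f_\xi}$ to error $\kappa\sigma$ requires $\Omega_{k,A}(1/\eta^2)$ samples.*

*Proof.* Implied constants here depend only on $k$ and $A$. Let $\xi$ be uniform, and put
$$\bar f=\mathbb E_\xi f_\xi,\qquad h_\xi=f_\xi-\bar f,\qquad r_\xi=R_\xi-\mathbb E_\xi R_\xi .$$
Write $\mu=p_{\bar f}$ and $p_\xi=p_{f_\xi}$. By convexity, $\bar f$ has width at most $1/(8k)$.

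For fixed $x$, the bounded differences inequalities give $\mathbb E_\xi e^{2h_\xi(x)}\le e^{O(\sigma^2)}$ and $\mathbb E_\xi r_\xi(x)^2\le\kappa^2\sigma^2$. By (2) and Markov's inequality, at least half of all $\xi$ satisfy
$$\|e^{h_\xi}-1\|_{L^2(\mu)}=O(\sigma),\qquad\|r_\xi\|_{L^2(\mu)}\le2\kappa\sigma .$$
For these $\xi$ and small $\kappa$, we have $\chi^2(p_\xi\|\mu)=O(\sigma^2)$. Choose greedily at least $\frac12e^{D/8}$ of them with pairwise Hamming distance at least $D/4$.

For two chosen strings, $\log(p_\xi/p_{\xi'})=\Delta+r_\xi-r_{\xi'}$, where $\Delta$ is $P_\xi-P_{\xi'}$ plus a constant. By condition 3, Lemma 11 applies with $W\ge\sigma^2/4$. So $|\Delta|\ge\sigma/6$ with $\mu$-probability at least $\gamma=9^{-k}/4$.

By Chebyshev's inequality, $|r_\xi-r_{\xi'}|>\sigma/12$ has probability $O(\kappa^2)$, and so does $\min(p_\xi,p_{\xi'})<\mu/2$. Hence, for small $\kappa$, we have $|p_\xi-p_{\xi'}|\ge\mu\sigma/24$ on a set of $\mu$-measure at least $\gamma/2$. This gives
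$$d_{TV}(p_\xi,p_{\xi'})\ge\gamma\sigma/96>2\kappa\sigma.$$

A learner with error $\kappa\sigma$ therefore identifies a uniformly random chosen string. Each sample carries $O(\sigma^2)$ nats of information about it, since $\mathrm{KL}\le\chi^2$. By Fano's inequality, $\Omega(D/\sigma^2)=\Omega(1/\eta^2)$ samples are needed. ∎

Both constructions use the same set system. Take $k$ groups of $\nu$ variables, each indexed by $\mathbb Z_\nu$, and take $B\le\nu^{k-1}$ distinct vectors $(r_2,\dots,r_k)\in\mathbb Z_\nu^{k-1}$. The tuples $(i,i+r_2,\dots,i+r_k)$ form $\nu B$ distinct $k$-sets, and each variable lies in exactly $B$ of them. Unused variables are left uniform.

*Proof of Theorem 4(a).* Let $\nu=\lfloor n/4\rfloor$. Take $\nu B$ triples $T_a$ as above, on $3\nu$ variables $z_i$, and take $\nu$ further variables $x_j$. Let $u=(160B)^{-1/2}$. For $\xi=(\xi_{aj})\in\{0,1\}^{D}$, where $D=\nu^2B$, define
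$$t_a=u\sum_{i\in T_a}z_i+\frac u\nu\sum_j\xi_{aj}x_j .$$
Let $\bar t_a$ be the same form with every $\xi_{aj}=1$, and set
$$f_\xi=\sum_a\Big(\log\cosh t_a+\tfrac12(\bar t_a^{\,2}-t_a^2)\Big).$$
The quadratic correction has non-negative coefficients, so $p_{f_\xi}$ is a ferromagnetic RBM. The correction cancels the leading term of $\log\cosh t_a$, which would otherwise reveal $\xi$ too quickly.

We apply Lemma 12 with $k=4$, $A=11$, $\eta=2u^4/\nu$ and
$$P_\xi=\sum_a\Big(\tfrac12\bar t_a^{\,2}-\tfrac1{12}t_a^4\Big),\qquad R_\xi=\sum_a\rho(t_a),\qquad\rho(t)=\log\cosh t-\tfrac12t^2+\tfrac1{12}t^4.$$

For condition 1, note that the monomials of $(w\cdot x)^\ell$ containing a variable $i$ have total absolute coefficient at most $\ell w_i\|w\|_1^{\ell-1}$. The absolute values of the Taylor coefficients of $\tanh$ are those of $\tan$. So unit $a$ contributes at most $\tan(4u)\le5u$ times the coefficient of $i$ in $\bar t_a$. These coefficients sum over $a$ to $Bu$, for both kinds of variable. The width is therefore at most $5Bu^2=1/32$.

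For condition 2, changing one bit moves a single $t_a$ by $u/\nu$ within $[-4u,4u]$. So $P_\xi$ changes by at most $\frac13(4u)^3u/\nu\le11\eta$. Since $|\rho'(t)|\le|t|^5$ on this interval, $R_\xi$ changes by at most $512u^2\eta$. This is at most $\kappa\eta$ when $B$ is large.

For condition 3, the coefficient of $x_j\prod_{i\in T_a}z_i$ in $P_\xi$ is exactly $-\eta\xi_{aj}$.

Finally, $\sigma=B^{-3/2}/12800$. Take the largest $B$ with $\kappa\sigma\ge\epsilon$, so that $B=\Theta(\epsilon^{-2/3})$. Then $\epsilon\le\epsilon_0$ makes $B$ large, and $\epsilon\ge n^{-3}$ ensures $B\le\nu^2$. The lower bound is $\Omega(1/\eta^2)=\Omega(n^2B^4)=\Omega(n^2/\epsilon^{8/3})$. ∎

*Proof of Theorem 4(b).* Let $k=\lceil2C\rceil+3$ and $\nu=\lfloor n/k\rfloor$. Take $D=\nu B$ sets $S_j$ of size $k$ as above, and let $\alpha=1/(16kB)$. For $T>0$, the function
$$U_j(x)=\log\Big(1+(e^\alpha-1)\exp\Big(T\Big(\sum_{i\in S_j}x_i-k\Big)\Big)\Big)$$
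is an attractive hidden unit plus an affine function. As $T\to\infty$, it converges to $\alpha\prod_{i\in S_j}\frac{1+x_i}2$.

Let $f_\xi=\sum_j\xi_jU_j$, and let $P_\xi$ be its limit. For large $T$, the width of $f_\xi$ is at most $2\alpha B=1/(8k)$, and conditions 2 and 3 hold with $\eta=2^{-k}\alpha$ and $A=2^k$.

Here $\sigma=\Theta_k(\sqrt{n/B})$. The largest $B$ with $\kappa\sigma\ge\epsilon$ is $\Theta_k(n/\epsilon^2)$. For small $\epsilon_0$, the number $n$ is large, so $B\le\nu^{k-1}$, and also $\sigma\le\kappa$. Lemma 12 gives $\Omega_k(B^2)=\Omega_k(n^2/\epsilon^4)$. ∎

## 5 Maximum Likelihood and Overparameterization

The estimator of Corollary 3 searches over short energies. We now show that for a polynomial bound it is enough to fit the data with an attractive RBM of any size.

For a class $\mathcal Q$, let $e^{H(u)}$ be the least number of pairs $0\le q_-\le q_+$ with $\|\sqrt{q_+}-\sqrt{q_-}\|_2\le u$ such that every $q\in\mathcal Q$ lies between the members of some pair.

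**Theorem 13 ([WS95, Theorem 1]).** *There are constants $c,c',c''>0$ such that the following holds for $N$ samples from $p$. If*
$$\int_{\epsilon^2/256}^{\sqrt2\epsilon}\sqrt{H(u/c)}\,du\le c'\sqrt N\epsilon^2,$$
*then with probability at least $1-4e^{-c''N\epsilon^2}$, every $q\in\mathcal Q$ whose likelihood is at least that of $p$ satisfies $\|\sqrt q-\sqrt p\|_2<\epsilon$.*

**Proposition 14.** *Take $\tilde O(n^7/\epsilon^4)+O(\log(1/\delta)/\epsilon^2)$ samples from an attractive RBM $p$. With probability $1-\delta$, every attractive RBM whose likelihood is at least that of $p$ is within total variation distance $\epsilon$ of $p$.*

*Proof.* Fix $0<u\le1/2$, and put $G=\log(2^n/u^2)$ and $\theta=u/G$. For an attractive RBM $q$, define $g$ and $\tilde g$ as in Section 3.2. By a Chernoff bound and a union bound over $x$, some outcome with $K=O(n^3/\theta^2)$ has $|\tilde g-g|\le\theta g$ everywhere.

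Round $\min(\tilde g,G)$ down to a multiple of $u$, and call the result $\bar g$. Then $|\bar g-\min(g,G)|\le2u$. Using $\sum_xe^{-g(x)}\ge1$ and $2^ne^{-G}=u^2$, we obtain
$$\big(e^{-4u}p_{-\bar g}-2^{-n}u^2\big)_+\ \le\ q\ \le\ e^{5u}p_{-\bar g}.$$
This pair has Hellinger width $O(u)$.

The function $\bar g$ is determined by at most $2^n(G/u+1)$ comparisons of values of $\tilde g$ with fixed thresholds. Lemma 10 therefore gives $H(u)\le n^7u^{-2}\operatorname{polylog}(n/u)$. Apply Theorem 13 and the inequality $d_{TV}(p,q)\le\|\sqrt p-\sqrt q\|_2$. ∎

Call $p$ *$\beta$-smooth* if flipping one coordinate changes $\log p$ by at most $\beta$. The instances in Theorem 4(b) are $1$-smooth. So the next bound is tight up to logarithmic factors even for $\beta=O(\log n)$, which allows polynomially small conditional probabilities.

**Proposition 15.** *For $\beta\ge1$, the $\beta$-smooth attractive RBMs can be learned to error $\epsilon$ from $O(\beta^2n^2\log n/\epsilon^4)$ samples.*

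*Proof.* Use coordinates in $\{0,1\}$. By (3), up to a constant,
$$\log p(x)=b\cdot x+\sum_a(w_a\cdot x-\theta_a)_+,\qquad w_a\ge0,\quad 0\le\theta_a\le\|w_a\|_1.$$
For each $a$, choose such a pair $(w_a,\theta_a)$ with the least $\|w_a\|_1$ among those giving the same term up to an affine function.

Then $w_{ai}\le\theta_a$, since otherwise lowering $w_{ai}$ to $\theta_a$ changes the term only by a multiple of $x_i$. The same argument applied to $\mathbf 1-x$ gives $w_{ai}\le\|w_a\|_1-\theta_a$. So raising $x_i$ increases $\log p$ by $b_i$ when all other coordinates are $0$, and by $b_i+\sum_aw_{ai}$ when they are all $1$. Smoothness now gives
$$\|b\|_1+\sum_a(\|w_a\|_1+\theta_a)\le5\beta n.$$

We finish as in [DBVB21]. By the contraction inequality, energies obeying this norm bound have Rademacher complexity $O(\beta n\sqrt{\log n/N})$ on $N$ samples [BM02]. Let $\hat p$ maximize the likelihood among them. Then $\mathrm{KL}(p\|\hat p)$ is at most twice the largest gap between the true and empirical mean of such an energy. Its expectation is therefore $O(\beta n\sqrt{\log n/N})$, and the inequalities of Markov and Pinsker give the claim. ∎
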